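\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\FFF}{\mathcal{F}}

\title{Almost deterministic prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-line prediction under a non-convex loss function requires randomization. In 2006 Vovk suggested that very little of it should be needed when Reality is neutral, and asked for a formal statement. This paper determines the amount.

In every finite game without a dominant prediction, $\log_2\ln N+\log_2(1/\delta)\pm O(1)$ tosses of a fair coin are necessary and sufficient to attain regret of the optimal order $\sqrt N$ with probability $1-\delta$ on each sequence of length $N$. Settling for regret $N^{0.99}$ saves only $O(1)$ tosses. Standard methods use exponentially more, of order $\log N$, and so must any method whose \emph{expected} regret is $O(\sqrt N)$. The upper bound comes from a simple rounding procedure, in the spirit of defensive forecasting, that can be attached to any algorithm producing mixed predictions.

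The same procedure settles a problem in coding theory: for every list size $L$, the list-decoding radius of binary codes with noiseless feedback is exactly $\frac12-\frac1{2^{L+2}-2}$.

Finally, almost sure universal consistency can be achieved with $k_n$ tosses in the first $n$ rounds if $\sum_j2^{-k_{2^j}}<\infty$, and in general not otherwise.
\end{abstract}

\section{Introduction}

It has been known since the work of Hannan \cite{hannan} and Cover \cite{cover} that a predictor of individual sequences may have to randomize. The usual algorithms compute a probability distribution in each round and draw the prediction from it afresh. This is how Vovk \cite{vovk} extends his universally consistent algorithm to non-convex loss functions. In the conclusion of that paper he suggests that the randomization should be almost unnecessary unless Reality is an opponent, and leaves the formalization open.

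We will distinguish two kinds of Reality.
\begin{description}
\item[Active Reality] sees the predictions actually made and reacts to them.
\item[Neutral Reality] produces a sequence that does not depend on the outcomes of Predictor's coin tosses. The sequence is otherwise arbitrary, and may be chosen with full knowledge of his algorithm.
\end{description}
Against active Reality the number of tosses must grow linearly. This paper is about neutral Reality, the one considered in the randomized results of \cite{vovk}. We will see that the right number of tosses over $N$ rounds is about $\log_2\ln N$.

An algorithm that tosses $k$ coins is a team of $2^k$ deterministic algorithms. Reality can ruin any member she likes, and the question is how many she can ruin at once. It turns out that the members who are already doing badly can be used to protect the others, so that the damage decreases geometrically with the number of victims. No team can make it decrease faster than geometrically.

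The main results are stated, and compared with earlier work, in Section~\ref{sec:results}. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:codes} treats codes with feedback, and Section~\ref{sec:asymptotic} universal consistency.

\section{Prediction with few coin tosses}\label{sec:results}

As in \cite{vovk}, there are a data space $\X$, a prediction space $\Gamma$, an observation space $\Y$, and a loss function $\lambda$ on $\X\times\Gamma\times\Y$. We assume that $\lambda$ takes values in $[0,1]$. A \emph{mixed prediction} is a probability measure $p\in\PPP(\Gamma)$, and $\lambda(x,p,y)$ is its mean loss.

We separate the choice of mixed predictions from their conversion into ordinary ones. The former is left to a player called Adviser, who can be any of the known algorithms. The latter is done by a team of $K$ members. An integer $d\ge2$ is fixed, and all moves are public.

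\bigskip\noindent\textsc{Rounding protocol}\nopagebreak
\begin{tabbing}
\qquad\=\qquad\=\kill
FOR $n=1,\dots,N$:\\
\> Reality announces $x_n\in\X$.\\
\> Adviser announces $p_n\in\PPP(\Gamma)$ supported on at most $d$ points.\\
\> Team announces $\gamma_n^1,\dots,\gamma_n^K\in\Gamma$.\\
\> Reality announces $y_n\in\Y$.\\
END FOR.
\end{tabbing}
The \emph{excess loss} of member $k$ is
\[
 \Delta_n^k:=\sum_{t=1}^n\bigl(\lambda(x_t,\gamma_t^k,y_t)-\lambda(x_t,p_t,y_t)\bigr).
\]
If Adviser and Team follow deterministic strategies and $K$ is a power of two, Predictor can toss $\log_2K$ coins, simulate the whole team, and copy the member chosen by the coins. Conversely, an algorithm that tosses at most $\log_2K$ fair coins, at whatever times, is a uniformly random member of a team of $K$ deterministic algorithms.

\subsection*{The number of tosses}

\begin{theorem}\label{thm:upper}
Let $N\ge2$, $\delta\in(0,1)$, and $K\ge(2d\ln N)/\delta$. Team has a deterministic strategy guaranteeing that, for each $n\le N$, all but at most $\delta K$ members satisfy
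\begin{equation}\label{eq:upper}
 \Delta_n^k\le2\sqrt{N\ln\frac{2e}{\delta}}+2.
\end{equation}
\end{theorem}

For $n=N$ and $\delta\le1/2$, this is within a constant factor of what Hoeffding's inequality gives for independent draws. The strategy takes $O(K\log K+Kd)$ operations per round.

\begin{remark}
Let $\X$ and $\Y$ be metric compacts, $|\Gamma|=d$, and $\lambda$ continuous. Let $\FFF$ be a reproducing kernel Hilbert space on $\X\times\Y$ whose kernel is continuous and bounded by $c_\FFF^2$. Theorem~6 of \cite{vovk} provides an Adviser whose loss exceeds that of each rule $D:\X\to\PPP(\Gamma)$ by at most $\sqrt{1+4c_\FFF^2}\,(\|\lambda_D\|_\FFF+1)\sqrt N+1$, where $\lambda_D(x,y):=\lambda(x,D(x),y)$. By Theorem~\ref{thm:upper}, the same bound plus the right-hand side of \eqref{eq:upper} holds with probability at least $1-\delta$ for a Predictor who tosses $\lceil\log_2(2d\ln N/\delta)\rceil$ coins. The size of the benchmark class has no effect on this number.
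\end{remark}

A game is \emph{finite} if there are no data and $\Gamma$ and $\Y$ are finite. It is \emph{non-trivial} if no prediction minimizes $\lambda(\cdot,y)$ for all $y$ simultaneously. The basic example is the \emph{simple prediction game}, where $\Gamma=\Y=\{0,1\}$ and $\lambda(\gamma,y)=|y-\gamma|$. By \emph{regret} we mean the total loss minus that of the best constant prediction.

\begin{theorem}\label{thm:lower}
For every non-trivial finite game there are constants $c>0$ and $C>1$ with the following property. For any $M$ deterministic prediction algorithms and any $N\ge C^M$, there is a sequence $y_1,\dots,y_N$ on which more than $cM$ of them have regret at least $C^{-M}N$.
\end{theorem}

Let $k(N,\delta,R)$ be the least number of tosses with which Predictor can ensure, for each sequence of length $N$, regret at most $R$ with probability at least $1-\delta$. The two theorems determine it up to an additive constant.

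\begin{corollary}\label{cor:main}
Fix a non-trivial finite game and $\alpha\in(1/2,1)$. Then
\[
 k(N,\delta,R)=\log_2\ln N+\log_2\frac1\delta+O(1)
\]
uniformly over all sufficiently large $N$, all $\delta\le c$, and all $R$ such that
\[
 \sqrt{\tfrac12N\ln|\Gamma|}+2\sqrt{N\ln(2e/\delta)}+2\le R\le N^\alpha.
\]
\end{corollary}
\begin{proof}
Exponential weighting provides an Adviser with regret at most $\sqrt{\frac12N\ln|\Gamma|}$ (\cite{cbl}, Theorem~2.2), so the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, consider a successful team of size $K$. Set
\[
 M_0:=\left\lfloor\frac{(1-\alpha)\ln N}{2\ln C}\right\rfloor
\]
and apply Theorem~\ref{thm:lower} to $M:=\min(K,M_0)$ of its members. Since $C^{-M}N>N^\alpha$, we obtain $\delta K>cM$. As $\delta\le c$, this rules out $M=K$, and so $K>cM_0/\delta$.
\end{proof}

For large teams in the simple prediction game the rate of geometric decrease can be found exactly. From now on,
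\[
 \rho:=\frac d{d-1}\ge e^{1/d}.
\]

\begin{theorem}\label{thm:exact}
Let $1\le\ell\le K$.
\begin{enumerate}
\item[(a)] Team has a deterministic strategy guaranteeing that, for each $n\le N$, all but at most $\ell-1$ members satisfy
\[
 \Delta_n^k\le\frac n{\rho^{\ell+1}-\rho}+2\sqrt{N\ln(eK)}.
\]
\item[(b)] In the simple prediction game with $K\ge2^\ell-1$, Reality can ensure that $\ell$ members have total loss greater than $\frac N2+\frac N{2^{\ell+1}-2}-1$.
\end{enumerate}
\end{theorem}

In that game $\rho=2$, and the best constant loses at most $N/2$. For fixed $K\ge2^\ell-1$, the minimax value of the $\ell$th largest regret is therefore $N/(2^{\ell+1}-2)+O(\sqrt N)$. Part~(b) is essentially a bound of Gupta and Zhang \cite{gz} translated from the language of codes; a proof is included for completeness.

\subsection*{Earlier work and the barrier at $\log N$}

That $O(\log N)$ tosses suffice in a finite game can be seen in two standard ways. One can follow the perturbed leader \cite{hannan,kv} with a single, suitably discretized, perturbation. Or one can sample polynomially many seeds of any good algorithm, as in Newman's theorem \cite{newman}. I am not aware of any earlier bound of smaller order. The identification of algorithms using few random bits with teams is familiar in competitive analysis; see Cosson and Massouli\'e \cite{cm}.

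Three natural strengthenings of Theorem~\ref{thm:upper} each require $K$ to be at least of order about $\sqrt N$, already in the simple prediction game. This may explain why the usual arguments stop at $\log N$.

\emph{Expected regret.} Let Reality choose $y_n=1$ when all members predict $0$, and $y_n=0$ otherwise. In every round the members' average loss exceeds that of the mixed prediction with bias $1/(2K)$ by at least $1/(2K)$. The expected regret is thus at least $N/(2K)$.

\emph{All times at once.} Let $N>K(2R+1)$, with $R$ an integer, and let $X^k$ be the number of wrong minus the number of correct predictions of member $k$ so far. Reality takes a group of odd size, $K$ or $K-1$, and contradicts its majority. Whenever some $X^k$ reaches $2R+1$, she removes that member and, if any remain, one other. Each round adds at least $1$ to the sum of the $X^k$, frozen at removal, so the group is exhausted before round $N$. Half of the team has then had regret above $R$ at some time. Hence the exceptional members in Theorem~\ref{thm:upper} have to change with $n$.

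\emph{A fixed pseudorandom table.} Suppose Adviser always announces the uniform distribution and the members' predictions are fixed in advance. Encoding predictions as $2\gamma-1$ and observations as $1-2y$, we have $\Delta_N^k=\sigma^k\cdot u/2$ with $\sigma^k,u\in\{-1,1\}^N$. As in Bang's lemma \cite{bang}, choose signs $s_k$ maximizing the norm of $S:=\sum_ks_k\sigma^k$, at least half of them positive. Then $s_k\sigma^k\cdot S\ge N$ for all $k$. Drawing the coordinates of $u$ independently with mean vector $S/K$, we find a sequence on which half of the members have excess loss at least $N/(2K)-O(\sqrt{N\ln(2K)})$.

\begin{remark}
Active Reality can contradict the majority of those members who agree with all predictions seen so far. Each correct prediction at least halves their number. So $k$ tosses buy at most $k$ correct predictions.
\end{remark}

\section{Defensive rounding}\label{sec:upper}

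In defensive forecasting \cite{vts,vovk} one fixes a betting strategy for a player called Skeptic and then moves so that his capital cannot grow. We give each member of the team its own Skeptic, who bets that this member will do worse than Adviser.

No single Skeptic can be held in check, and the sum of their capitals is of little use when one of them dominates it. We will instead control a sum of logarithmic capitals in which \emph{the richer Skeptics receive the smaller weights}. Their bets then serve as small change with which the bets of the others can be cancelled almost exactly.

\begin{lemma}\label{lem:team}
Let $1=a_1\le a_2\le\dots\le a_K$ satisfy $a_{i+1}\le\rho a_i$, and set $A_i:=a_1+\dots+a_i$. For any $\ell\le K$, Team has a deterministic strategy guaranteeing that, for each $n\le N$, all but at most $\ell-1$ members satisfy
\[
 \Delta_n^k\le\frac{(d-1)n}{\rho A_\ell}+2\sqrt{N\ln\frac{eA_K}{A_\ell}}.
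\]
\end{lemma}
\begin{proof}
Set $\eta:=\sqrt{\ln(eA_K/A_\ell)/N}$. If $\eta>1/2$, the bound exceeds $N$ and is trivial, so assume $\eta\le1/2$. Write $\xi_n^k:=\Delta_n^k-\Delta_{n-1}^k\in[-1,1]$ and define the capitals by
\[
 \K_0^k:=A_\ell/A_K,\qquad \K_n^k:=\K_{n-1}^k(1+\eta\xi_n^k).
\]
Let $\K_n^{(1)}\ge\dots\ge\K_n^{(K)}$ be the capitals in decreasing order, and set
\begin{equation}\label{eq:V}
 V_n:=\sum_{i=1}^Ka_i\ln\bigl(1+\K_n^{(i)}\bigr)
 =\min_\pi\sum_{i=1}^Ka_i\ln\bigl(1+\K_n^{\pi(i)}\bigr).
\end{equation}
The minimum is over all permutations, and the equality is the rearrangement inequality.

In round $n$, Team takes a permutation $\pi$ that sorts the capitals $\K_{n-1}^k$ in decreasing order and computes
\[
 w_i:=a_i\,\frac{\K_{n-1}^{(i)}}{1+\K_{n-1}^{(i)}}.
\]
The fractions do not increase with $i$, so $w_{i+1}\le\rho w_i$; also $w_1\le1$. By Lemma~\ref{lem:change} below, Team can choose predictions in the support of $p_n$ so that, whatever $y_n$ is,
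\[
 \sum_iw_i\xi_n^{\pi(i)}\le\frac{d-1}\rho.
\]
This is its move. Using the same $\pi$ in \eqref{eq:V}, and then the concavity of the logarithm, we obtain
\[
 V_n\le\sum_ia_i\ln\bigl(1+\K_n^{\pi(i)}\bigr)
 \le V_{n-1}+\eta\sum_iw_i\xi_n^{\pi(i)}
 \le V_{n-1}+\eta\,\frac{d-1}\rho.
\]

We have $V_0\le A_K\cdot A_\ell/A_K=A_\ell$. All terms in \eqref{eq:V} are positive, so $V_n\ge A_\ell\ln\K_n^{(\ell)}$. Hence every member $k$ other than those with the $\ell-1$ largest capitals satisfies
\[
 \ln\K_n^k\le1+\eta\,\frac{(d-1)n}{\rho A_\ell}.
\]
On the other hand, $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, whence
\[
 \ln\K_n^k\ge\ln(A_\ell/A_K)+\eta\Delta_n^k-\eta^2N.
\]
Combining the last two inequalities and substituting the value of $\eta$ completes the proof.
\end{proof}

The move was provided by the following lemma.

\begin{lemma}\label{lem:change}
Let $w_1,\dots,w_K\ge0$ satisfy $w_{i+1}\le\rho w_i$, and let $p$ be a probability distribution on $\{1,\dots,d\}$. There are $j_1,\dots,j_K\in\{1,\dots,d\}$ such that, for all $g:\{1,\dots,d\}\to[0,1]$,
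\begin{equation}\label{eq:change}
 \sum_iw_i\Bigl(g(j_i)-\sum_jp(j)g(j)\Bigr)\le\frac{d-1}\rho\,w_1.
\end{equation}
\end{lemma}
\begin{proof}
Set $W_i:=w_1+\dots+w_i$. Since $(d-1)w_{i+1}\le dw_i$, we have $W_{i+1}-dw_{i+1}\ge W_i-dw_i$. By induction,
\begin{equation}\label{eq:complete}
 W_i/d-w_i\ge-w_1/\rho.
\end{equation}

Take $d$ bins, bin $j$ having initial capacity $p(j)W_K$. For $i=K,K-1,\dots,1$, let $j_i$ be a bin with the largest remaining capacity, and subtract $w_i$ from that capacity. Just before step $i$ the capacities sum to $W_i$, so the largest is at least $W_i/d$. By \eqref{eq:complete}, no capacity ever falls below $-w_1/\rho$.

The final capacities $r_j$ sum to zero, so at most $d-1$ of them are negative. The left-hand side of \eqref{eq:change} equals $-\sum_jr_jg(j)$, and the bound follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:exact}(a)}

Take $a_i:=\rho^{\min(i,\ell)-1}$ in Lemma~\ref{lem:team}. Then $A_\ell=(d-1)(\rho^\ell-1)$ and $A_K\le KA_\ell$.\qed

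\subsection*{Proof of Theorem \ref{thm:upper}}

Take $\ell:=\lfloor\delta K\rfloor+1$, $m:=\lceil\ell/2\rceil$, and $a_i:=\rho^{\min(i,m)-1}$. Then $A_\ell\ge\ell a_m/2$ and $A_K\le Ka_m$, so that $A_K/A_\ell\le2/\delta$. Furthermore, $m\ge\delta K/2\ge d\ln N$ gives $\rho^m\ge N$. Thus $A_\ell\ge A_m\ge(d-1)(N-1)$, and the first term in Lemma~\ref{lem:team} is at most $N/(N-1)\le2$.\qed

\section{Lower bounds}\label{sec:lower}

One might try to prove Theorem~\ref{thm:lower} by attacking the members one after another. But an attack makes Reality predictable, and the remaining members can exploit it to accumulate a large negative regret. We therefore argue indirectly.

We maximize a bounded smooth function of the members' losses over the whole game tree. If few members are doing badly at the maximum, the function is strictly convex along one of Reality's moves there. Since there are only finitely many possible moves, a small generic linear perturbation then creates a maximum at which some move has a noticeable slope, which is absurd. The use of generic linear perturbations is borrowed from Jensen's lemma in the theory of viscosity solutions (\cite{cil}, Appendix).

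We first extract a source of zero-mean noise from the game.

\begin{lemma}\label{lem:noise}
In a non-trivial finite game there are a mixed prediction $\mu$ and a distribution $P$ on $\Y$ with full support such that, for every $\gamma$, the function
\[
 \xi(\gamma,y):=\lambda(\gamma,y)-\lambda(\mu,y)
\]
of $y$ has non-negative $P$-mean and is not identically zero. Moreover, there is $\zeta:\Gamma\times\Y\to[-1,1]$ such that $2\zeta\le\xi$ and each $\zeta(\gamma,\cdot)$ has $P$-mean zero and positive variance.
\end{lemma}
\begin{proof}
Suppose that for each $P$ with full support all predictions minimizing the $P$-expected loss have the same loss vector. This vector is then a locally constant, and hence constant, function on the open simplex. By continuity it is also optimal at the vertices, which contradicts non-triviality.

So for some $P$ with full support there are two optimal predictions with different loss vectors. Let $\mu$ be a mixture of them whose loss vector differs from those of the finitely many $\gamma\in\Gamma$. This gives the first statement.

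If $\xi(\gamma,\cdot)$ is not constant, subtract its mean and halve it to obtain $\zeta(\gamma,\cdot)$. Otherwise it is a positive constant, and any sufficiently small non-zero function with mean zero will do.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $v\in(0,1]$ be the smallest of the variances in Lemma~\ref{lem:noise}, and set $P_{\min}:=\min_yP(y)$ and $\beta:=v/100$.

A \emph{node} is a sequence $s$ of observations of length $|s|\le N$. Define $X(s)\in\mathbb R^M$ by $X_k(s):=\sum_{n\le|s|}\zeta(\gamma_n^k,y_n)$. The regret of algorithm $k$ on $s$ is at least $2X_k(s)$. For $|s|<N$, the \emph{steps} $\sigma(s,y):=X(sy)-X(s)$ satisfy
\begin{equation}\label{eq:steps}
 \sum_yP(y)\sigma(s,y)=0,\qquad v\le\sum_yP(y)\sigma_k(s,y)^2\le1.
\end{equation}
All steps belong to one set $\Sigma\subseteq[-1,1]^M$ with $|\Sigma|\le|\Y||\Gamma|^M$.

Let $r:=C_0^{-M}$, where $C_0$ depends only on the game and will be chosen large; in particular, $r^2\le2\beta$. Assume $N\ge16Mr^{-4}$, and set $\tau:=r^2N$ and $z(s):=X(s)/\tau$. Notice that $1/\tau\le r^2$.

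We use the logistic function $\psi(u):=1/(1+e^{2-u})$. It satisfies $\psi(0)>0.119$, $|\psi''|\le0.1$, and $|\psi'''|\le1$. Since $\psi(1/2)<0.183$, we also have
\[
 \psi''=\psi(1-\psi)(1-2\psi)\ge\psi/2\quad\text{on }(-\infty,1/2].
\]
Put
\[
 \Phi(z):=\sum_{k=1}^M\psi(z_k),\qquad f(s):=\Phi(z(s))-\frac{2M|s|}N,
\]
and let the node $s_0$ maximize $f$. Comparison with the empty sequence gives $\Phi(z(s_0))\ge f(s_0)>0.119M$. We claim that
\begin{equation}\label{eq:claim}
 z_k(s_0)>1/2\quad\text{for more than $vM/20$ indices $k$.}
\end{equation}
Suppose this is false.

\emph{Step 1: positive curvature along some step.} Let $b$ and $H$ be the gradient and the Hessian of $\Phi$ at $z(s_0)$, and let $A:=H-\beta I$. The matrix $A$ is diagonal with entries in $[-1,1]$.

Take any node $s$ with $|s|<N$. In the $P$-mean of $\sigma(s,y)\cdot H\sigma(s,y)$, an index with $z_k(s_0)\le1/2$ contributes at least $v\psi(z_k(s_0))/2$. Any other index contributes at least $-0.1\ge v\psi(z_k(s_0))/2-0.6$. The mean is therefore at least
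\[
 \frac v2\Phi(z(s_0))-0.6\,\frac{vM}{20}>2\beta M.
\]
Consequently, at every such node one of the steps $\sigma$ satisfies
\begin{equation}\label{eq:curved}
 \sigma\cdot A\sigma\ge\beta M.
\end{equation}

\emph{Step 2: perturbed maxima.} Set $h(s):=z(s)-z(s_0)$. For $w\in\mathbb R^M$, let $s_w$ be the first node, in some fixed order, that maximizes
\[
 f_w(s):=f(s)+w\cdot h(s)-\frac\beta2\|h(s)\|^2.
\]
Write $h_w:=h(s_w)$; this is a Borel function of $w$. Adding the inequalities $f_w(s_w)\ge f_w(s_{w'})$ and $f_{w'}(s_{w'})\ge f_{w'}(s_w)$ gives
\begin{equation}\label{eq:monotone}
 (w'-w)\cdot(h_{w'}-h_w)\ge0\qquad\text{for all }w,w'.
\end{equation}

Now let $w\in Q:=[-r,r]^M$. From $f_w(s_w)\ge f(s_0)\ge f(s_w)$ we get $w\cdot h_w\ge\beta\|h_w\|^2/2$, and so
\begin{equation}\label{eq:near}
 \|h_w\|^2\le4Mr^2/\beta^2.
\end{equation}
At nodes of length $N$ we have $f_w\le-M+\|w\|^2/(2\beta)\le0<f_w(s_0)$. Therefore $|s_w|<N$.

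\emph{Step 3: all slopes at a maximum are small.} For $w\in Q$, let
\[
 g:=\nabla\Phi(z(s_w))+w-\beta h_w.
\]
For each step $\sigma=\sigma(s_w,y)$, Taylor's formula gives
\[
 0\ge f_w(s_wy)-f_w(s_w)\ge\frac{\sigma\cdot g}\tau-\frac M{\tau^2}-\frac{2M}N.
\]
Thus $\sigma\cdot g\le3Mr^2$. The steps have mean zero by \eqref{eq:steps}, so $|\sigma\cdot g|\le3Mr^2/P_{\min}$ for all of them.

By Taylor's formula again, $g$ differs from $b+Ah_w+w$ by at most $\|h_w\|^2$ in the $\ell_1$ norm. Define, for all $w\in\mathbb R^M$,
\[
 G_\sigma(w):=\sigma\cdot(b+Ah_w+w),
\]
and let $C_1:=3/P_{\min}+4/\beta^2$. In view of \eqref{eq:near} and Step~1, the cube $Q$ is covered by the sets
\[
 B_\sigma:=\bigl\{w\in Q:|G_\sigma(w)|\le C_1Mr^2\bigr\},
\]
where $\sigma$ ranges over the elements of $\Sigma$ that satisfy \eqref{eq:curved}.

\emph{Step 4: these sets are too thin.} For such $\sigma$ and any $t>0$, \eqref{eq:monotone} and \eqref{eq:curved} give
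\[
 G_\sigma(w+tA\sigma)-G_\sigma(w)
 =A\sigma\cdot(h_{w+tA\sigma}-h_w)+t\,\sigma\cdot A\sigma\ge t\beta M.
\]
With $t_0:=3C_1r^2/\beta$, the translates $B_\sigma+jt_0A\sigma$ for integer $j\in[0,r/(Mt_0)]$ are therefore disjoint. There are more than $r/(Mt_0)$ of them. They all lie in $(1+1/M)Q$, whose volume is at most $e$ times that of $Q$.

So $B_\sigma$ occupies at most the fraction $eMt_0/r$ of $Q$. Since these sets cover $Q$,
\[
 1\le|\Y||\Gamma|^M\cdot\frac{3eC_1M}{\beta}\,C_0^{-M}.
\]
For $C_0$ large enough this fails for every $M\ge1$. This proves \eqref{eq:claim}.

\emph{Step 5: holding the position.} Continue $s_0$ to length $N$, at each node $s$ choosing a step whose inner product with $X(s)-X(s_0)$ is non-positive. Such a step exists by \eqref{eq:steps}. At the end, $\|X(s)-X(s_0)\|^2\le MN$. Each algorithm counted in \eqref{eq:claim} thus has regret at least
\[
 \tau-2\sqrt{MN}\ge r^2N/2.
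\]
The theorem follows with $c:=v/20$ and $C:=16C_0^4$.\qed

\subsection*{Proof of Theorem \ref{thm:exact}(b)}

Give each member an integer \emph{allowance} $b_k$, which drops by $1$ whenever he predicts correctly. We prove the following by induction on $\ell$. Suppose $t$ rounds remain and a group of $M=2^\ell-1$ members satisfies
\begin{equation}\label{eq:allowance}
 b_k\le t\text{ for all }k,\qquad\sum_kb_k\ge\frac{M-1}2\,t.
\end{equation}
Then Reality can finish with $\ell$ of the allowances non-negative.

She contradicts the majority of the group until $b_k=t$ for some $k$. Up to that moment \eqref{eq:allowance} is preserved: the sum drops by at most $(M-1)/2$ per round, and each $b_k-t$ grows by at most $1$. The moment arrives at the latest when $t=0$.

The allowance of member $k$ can no longer become negative, which settles the case $\ell=1$. If $\ell>1$, the other allowances sum to at least $(M-3)t/2$. The largest $M':=(M-1)/2$ of them then sum to at least $(M'-1)t/2$, and the induction hypothesis applies to them.

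Finally, take any $M$ members and start with $b_k:=\lceil(M-1)N/(2M)\rceil$. A member whose allowance stays non-negative loses more than $N/2+N/(2M)-1$.\qed

\section{Implications for coding theory}\label{sec:codes}

A \emph{binary feedback code} of length $N$ with $K$ messages specifies the $n$th transmitted bit as a function of the message and of the bits $y_1,\dots,y_{n-1}$ received so far. An adversary may flip bits in transit. The code \emph{list-decodes $t$ errors with list size $L$} if each received word can arise, by at most $t$ flips, from at most $L$ messages. The \emph{list-decoding radius} is the supremum of the error fractions $t/N$ that can be handled, for every $K$, by sufficiently long codes. Equivalently, this is the game of twenty questions with a liar in which $L$ final guesses are allowed.

For $L=1$ the radius is $1/3$, by Berlekamp \cite{berlekamp}; see also Spencer and Winkler \cite{sw}. Gupta and Zhang \cite{gz} showed that it is $3/7$ for $L=2$ and at most
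\[
 \theta_L:=\frac12-\frac1{2^{L+2}-2}
\]
in general. They also showed that their technique for $L=2$ cannot attain this bound for all $L$. As far as I know, the radius was unknown for every $L\ge3$.

\begin{corollary}\label{cor:codes}
The list-decoding radius is $\theta_L$ for every $L\ge1$. More precisely, a code list-decoding $t$ errors with list size $L$ exists if
\[
 t<\theta_LN-2\sqrt{N\ln(eK)},
\]
and does not exist if $K\ge2^{L+1}-1$ and $t\ge\theta_LN+1$.
\end{corollary}
\begin{proof}
We may assume $K>L$. Identify codes with strategies for Team in the simple prediction game, with Adviser always announcing the uniform distribution: member $k$ predicts the complement of the bit that would be transmitted for message $k$. The received word arises from message $k$ by exactly $N/2-\Delta_N^k$ flips. Now apply Theorem~\ref{thm:exact} with $d=2$ and $\ell=L+1$.
\end{proof}

In particular, every error fraction below $\theta_L$ can be handled at a positive rate.

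\section{Universal consistency: asymptotic theory}\label{sec:asymptotic}

Let the game now continue forever. A randomized algorithm is \emph{universally consistent} if, for each sequence $x_1,y_1,x_2,y_2,\ldots$, its predictions $\gamma_n$ almost surely satisfy
\begin{equation}\label{eq:uc}
 \limsup_{N\to\infty}\frac1N\sum_{n=1}^N
 \bigl(\lambda(x_n,\gamma_n,y_n)-\lambda(x_n,D(x_n),y_n)\bigr)\le0
\end{equation}
for all continuous $D:\X\to\PPP(\Gamma)$. By the strong law of large numbers, this implies the version in \cite{vovk}, where the predictions of $D$ are also drawn at random.

A \emph{budget} is a non-decreasing sequence of non-negative integers $k_n$. An algorithm \emph{keeps} the budget if, for every $n$, its first $n$ predictions use only its first $k_n$ tosses.

\begin{theorem}\label{thm:asymptotic}
\begin{enumerate}
\item[(a)] Let $\X$, $\Gamma$, and $\Y$ be metric compacts and $\lambda$ be continuous. If $\sum_j2^{-k_{2^j}}<\infty$, some universally consistent algorithm keeps the budget.
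\item[(b)] If $\sum_j2^{-k_{2^j}}=\infty$, then in every non-trivial finite game each algorithm that keeps the budget violates \eqref{eq:uc} almost surely on some sequence.
\end{enumerate}
\end{theorem}

For example, $\log_2\ln n+(1+\epsilon)\log_2\ln\ln n$ tosses by round $n$ suffice for $\epsilon>0$ and do not suffice for $\epsilon=0$.

\subsection*{Proof of Theorem \ref{thm:asymptotic}(a)}

The proof of Theorem~2 in \cite{vovk} provides a deterministic algorithm whose mixed predictions satisfy \eqref{eq:uc} on all sequences and for all continuous $D$. It remains to round them.

Put $K_j:=2^{\min(k_{2^j},j)}$, so that $\sum_j1/K_j<\infty$. Choose integers $q_j\ge2$ that tend to infinity so slowly that $\sum_jq_j^3/K_j<\infty$. \emph{Epoch $j$} consists of the rounds $2^j\le n<2^{j+1}$. In the finitely many epochs with $q_j^2>K_j$ we predict arbitrarily.

In any other epoch $j$, map the mixed predictions onto a net of at most $q_j$ points in $\Gamma$. The mesh of these nets can be taken to tend to zero. By the uniform continuity of $\lambda$, the mapping changes the loss by $o(1)$ per round. Run a fresh team from Theorem~\ref{thm:exact}(a) with
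\[
 N=2^j,\qquad K=K_j,\qquad d=q_j,\qquad\ell=q_j^2,
\]
and copy the member selected by the first $\log_2K_j$ tosses.

Consider the $q_j$ times $\lceil i2^j/q_j\rceil$, $i=1,\dots,q_j$, within the epoch. At each of them at most $q_j^2$ members are exceptional. Hence all but $q_j^3$ members have, throughout the epoch, excess loss at most
\[
 \frac{2^j}{e^{q_j}-1}+2\sqrt{2^j(j+1)}+\left\lceil\frac{2^j}{q_j}\right\rceil=o(2^j).
\]
By the Borel--Cantelli lemma, almost surely the selected member obeys this bound in all but finitely many epochs. The total excess loss by round $N$ is then at most $o(N)$, which gives \eqref{eq:uc}.\qed

\subsection*{Proof of Theorem \ref{thm:asymptotic}(b)}

Take $\mu$ and $\xi$ from Lemma~\ref{lem:noise}. Then $\epsilon:=\min_\gamma\max_y\xi(\gamma,y)$ is positive. Choose an integer $m$ with $\epsilon(1-2^{-m})-2^{-m}\ge\epsilon/2$, and set $n_j:=2^{mj}$. Since the budget is monotone, $\sum_j2^{-k_{n_j}}=\infty$.

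Generate the observations at random, independently of Predictor's tosses, as follows. Choose $y_1$ arbitrarily. For each $j\ge1$, independently, draw a uniformly random string of $k_{n_j}$ bits. In each round $n\in(n_{j-1},n_j]$, compute the prediction $\gamma$ that the algorithm would make if its tosses began with this string, and choose $y_n$ with $\xi(\gamma,y_n)\ge\epsilon$.

Given the actual tosses, the guesses are correct independently with probabilities $2^{-k_{n_j}}$. Almost surely, infinitely many of them are correct. When the $j$th guess is correct, the average in \eqref{eq:uc} with $D=\mu$ and $N=n_j$ is at least $\epsilon/2$. By Fubini's theorem, there is a fixed sequence of observations on which this almost surely happens infinitely often.\qed

\section{Conclusion}

Against neutral Reality, prediction can indeed be almost deterministic. This does not depend on near-ties between predictions being rare, the mechanism suggested in \cite{vovk}: our results hold on every sequence. I will finish with three questions that they leave open.

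\subsection*{Several goals at once}

Lemma~\ref{lem:team} controls one loss function, because it ranks the members by one capital. Calibration and approachability require several quantities to be small simultaneously. Do $O(\log\log N)$ tosses suffice to keep any fixed number of them within $O(\sqrt N)$ of their means?

\subsection*{Large prediction spaces}

The additive constant in Corollary~\ref{cor:main} depends on the game. Theorem~\ref{thm:upper} charges $\log_2d$ tosses for mixed predictions supported on $d$ points, and the proof of Theorem~\ref{thm:lower} makes no attempt to match this term. It would be useful to know which property of the loss function determines it.

\subsection*{Partial feedback}

Predictor can simulate the whole team because he learns the losses of the predictions he did not make. With bandit feedback he cannot, and so the members do not know which of them are in trouble. Whether regret of order $\sqrt N$ then requires $\Omega(\log N)$ tosses is not settled by the methods of this paper.

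\end{document}
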